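# On the Product of the Smoothness and Capacity Rates in Noise-Free PAC Learning of Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider learning a continuous function $f:[0,1]^d\to[0,1]$ from its exact values at $n$ independent points, drawn from an unknown distribution that dominates $\mu$ times Lebesgue measure. Fix $d$ and $\mu>0$. Smoothness of order $s$ is known to allow a mean absolute error of order $n^{-s/d}$. Membership in a known family $\mathcal G$ of capacity $h$ allows an error of order $h/n$. We show that the two hypotheses together allow the *product* $(h/n)\,n^{-s/d}$. The estimator adapts to the modulus of smoothness of $f$, of any prescribed order. If $f\notin\mathcal G$, a constant times the error of the best member of $\mathcal G$ is added. In the sup norm, capacity replaces the $\log n$ of the classical rate by $\log(h/\delta)$, where $1-\delta$ is the confidence. For $3\le h\le\mu n$, both rates are optimal in the worst case over families. In contrast, for each $n$ there is a smooth family, with capacity bounded independently of $n$, on which no estimator linear in the observed values improves on $n^{-s/d}$. Finally, the exponent $1+s/d$ is exact for smooth limits of sigmoidal networks with two hidden layers, unrestricted weights and a sufficiently large fixed size.

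## 1 Introduction

Finite sample guarantees for learning a function come from two traditions. One bounds the capacity of a family that contains the function. The other bounds its modulus of smoothness. Rao and Protopopescu [17] imposed both hypotheses at once. They analyzed three local estimators on dyadic cells, using noise-free samples and, for the sup norm, a density bounded from below. They then compared these estimators with the best sigmoidal network. In their analysis smoothness controls the bias, and capacity serves only to bound the fluctuation of local means. This suggests a question that we have not seen posed: *do the two hypotheses together allow a faster rate than either allows alone?*

Each hypothesis is now well understood separately. For capacity $h$, the optimal expected error has order $h/n$. See Haussler et al. [9] for indicator functions, and Bartlett and Long [5] and Aden-Ali et al. [1] for real functions. A majority of three consistent hypotheses attains this order (Aden-Ali et al. [2], Rawal and Zhivotovskiy [18]). Høgsgaard et al. [10] extended the method to medians of three interpolants.

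For smoothness $s$ and a density bounded from below, the optimal errors have order $n^{-s/d}$ in the mean and $(\log n/n)^{s/d}$ in the sup norm. See Kohler and Krzyżak [12], Bauer et al. [6] and Krieg et al. [13]. Under both hypotheses, these results give the mean error $\min\{h/n,\,n^{-s/d}\}$ and leave the sup norm rate unchanged.

We show that if the density is at least $\mu$ and $3\le h\le\mu n$, then the optimal orders, in the worst case over families, are

$$
\frac hn\Big(\frac1{\mu n}\Big)^{s/d}\quad\text{in the mean},\qquad
\Big(\frac{\log(h/\delta)}{\mu n}\Big)^{s/d}\quad\text{in the sup norm}.
$$

The second statement is for $\delta\le1/8$ and $\mu n\ge C\log(h/\delta)$. Thus, for fixed $\mu$, a mean error $\epsilon$ requires only $O((h/\epsilon)^{d/(d+s)})$ samples. This is sublinear in $1/\epsilon$ in every dimension.

The reason for a product is easy to see when $f\in\mathcal G$ and the modulus is known. Capacity limits how often a prediction is wrong. Smoothness limits how wrong it is, once it has been clipped to the range allowed by nearby observations. Our main result, Theorem 3.1, retains the product when $f$ is only close to $\mathcal G$ and its modulus is unknown. It loses no logarithm, and it requires no smoothness of the members of $\mathcal G$.

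The three estimators of [17] are linear in the observed values. Theorem 3.4 shows that no linear estimator can obtain the gain in general, even if it is designed for the given family.

Section 2 fixes the notation. Section 3 constructs the estimators and proves the upper and lower bounds. Section 4 applies them to sigmoidal networks.

## 2 Preliminaries

Let $Q=[0,1]^d$ and let $\lambda$ be Lebesgue measure on $Q$. We observe $(X_i,f(X_i))$, $1\le i\le n$, where $f:Q\to[0,1]$ is continuous and the $X_i$ are iid with law $P_X$. We assume that

$$P_X\ge\mu\lambda,\qquad 0<\mu\le1,\qquad \mu n\ge1,\qquad n\ge7. \tag{2.1}$$

The letter $X$ denotes an independent point with law $P_X$. The cost functionals are

$$I_p(g)=\int|g-f|^p\,dP_X\quad(1\le p<\infty),\qquad I_\infty(g)=\sup_Q|g-f|.$$

Let $\mathcal G$ be a nonempty family of real functions on $Q$. As in Vapnik [19] and in [17], its *capacity* is the VC dimension of the sets

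$$\{(x,y):|y-g(x)|\ge\beta\},\qquad g\in\mathcal G,\ \beta\ge0 .$$

We make the customary assumption that suprema over $\mathcal G$ and empirical minimizers are measurable. A single function cuts out at most $j+1$ subsets of $j$ points. Since $2^k(2k+3)<2^{2k+2}$,

$$\text{a family of }2^k\text{ functions has capacity at most }2k+1. \tag{2.2}$$

Fix an integer $r\ge1$. The *modulus of smoothness* of order $r$ is

$$\omega(t)=\omega_r(f;t)=\sup\Big\{\Big|\sum_{j=0}^r(-1)^j\tbinom rj f(x+jz)\Big|:\ |z|_\infty\le t,\ x,\,x+rz\in Q\Big\}.$$

The case $r=1$ is the modulus used in [17]. The function $\omega$ is nondecreasing and satisfies $\omega(2t)\le2^r\omega(t)$.

Call $\varphi:(0,1]\to(0,1]$ a *majorant* if $\varphi(t)$ is nondecreasing and $\varphi(t)/t^r$ is nonincreasing. Let $\mathcal H^\varphi$ be the set of continuous $f:Q\to[0,1]$ with $\omega_r(f;t)\le\varphi(t)$ on $(0,1]$. We write $\mathcal H^s$ when $\varphi(t)=t^s$, $0<s\le r$.

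Positive constants $c,C$ may change from line to line. They depend only on $d,r$ and, where these occur, on $p,s$.

Let $\mathcal Q_m$ be the partition of $Q$ into dyadic cells of side $2^{-m}$. Let $\Pi$ be the space of polynomials of total degree less than $r$. We use the following form of Whitney's theorem, due to Brudnyi.

**Lemma 2.1** [7] *For every cube $J\subseteq Q$ of side $t$, we have $\inf_{v\in\Pi}\sup_J|f-v|\le C\omega(t)$.*

Equivalence of norms on $\Pi$, together with scaling, has two further consequences.

First, there is $k_0=k_0(d,r)$ such that for $J\in\mathcal Q_m$, every $v\in\Pi$ oscillates by at most $\frac12\sup_J|v|$ on each cell of $\mathcal Q_{m+k_0}$ inside $J$. We call these $K=2^{k_0d}$ cells the *subcells* of $J$. If $x_1,\dots,x_K$ are chosen one from each subcell, then

$$\sup_J|v|\le2\max_i|v(x_i)|,\qquad v\in\Pi. \tag{2.3}$$

Second, let $P_m$ be the $L^2(\lambda)$ projection onto $\Pi$ on each cell of $\mathcal Q_m$. For $r=1$ this is the Haar averaging operator. Then, using Lemma 2.1 for the second inequality,

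$$\sup_J|P_mg|\le C2^{md}\int_J|g|\,d\lambda\quad(J\in\mathcal Q_m),\qquad \sup_Q|P_mf-f|\le C\omega(2^{-m}). \tag{2.4}$$

## 3 Function Estimation with Smoothness and Capacity

In Sections 3.1–3.4, $\mathcal G$ has capacity at most $h$. We form seven disjoint blocks of the sample, each of size $N=\lfloor n/7\rfloor\ge n/14$. Four blocks produce a short interval for each value $f(x)$. The other three are used to fit members of $\mathcal G$ at each accuracy in

$$\Gamma=\{1,\tfrac12,\tfrac14,\dots\}.$$

All sums over $\gamma$ range over $\Gamma$.

### 3.1 Local Intervals

Consider the levels $0\le m\le\lceil d^{-1}\log_2n\rceil$. A cell $J\in\mathcal Q_m$ is *filled* if each of its subcells contains a point of the first block. For a filled $J$, take the first such point in each subcell, and let $v_J\in\Pi$ be the least squares fit to $f$ at these $K$ points.

Let $M(x)$ be the largest level at which the cell $J$ containing $x$ is filled, and let $\tilde f_1(x)$ be $v_J(x)$ truncated to $[0,1]$. If there is no such level, put $M(x)=-1$ and $\tilde f_1(x)=0$. Local fits of this kind are standard; compare [13].

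Write $R_1=|\tilde f_1-f|$. The second block supplies a radius,

$$\rho_1(x)=\max\{R_1(X_i):\ X_i\text{ in the second block},\ M(X_i)\ge M(x)\},$$

where $\max\emptyset=0$. Define $\tilde f_2,R_2,\rho_2$ in the same way from the third and fourth blocks. Let $H(x)$ be the convex hull of the two intervals

$$[\tilde f_i(x)-2\rho_i(x),\ \tilde f_i(x)+2\rho_i(x)],\qquad i=1,2,$$

intersected with $[0,1]$. Denote its length by $w(x)$. For the analysis, put

$$Z=6\max\{R_1,R_2,\rho_1,\rho_2\},\qquad q(\gamma)=\sup_{x\in Q}P[Z(x)\ge\gamma].$$

Every point of $H(x)$ is within $Z(x)/2$ of $f(x)$, so $w\le Z$.

**Lemma 3.1** *There are constants $C_0,c_0>0$, depending only on $d,r$, for which the following hold.*

*(a) If $(\mu n)^{-1/d}\le t\le1$ and $1\le p<\infty$, then*

$$\sum_{\gamma>C_0\omega(t)}\gamma^pq(\gamma)\le Ce^{-c_0\mu nt^d}\big(\omega(t)^p+e^{-c_0\mu n}\big).$$

*(b) There is a random function $V:Q\to\Gamma\cup\{0\}$ such that $V\le Z$, $\operatorname{dist}(f(x),H(x))\le2V(x)$ for all $x$, and*

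$$P[V(X)=\gamma]\le\frac{2q(\gamma)}{N+1},\qquad\gamma\in\Gamma.$$

**Proof:** (a) Let $J\in\mathcal Q_m$ be filled and let $v\in\Pi$. Least squares is an orthogonal projection, so $|v_J-v|\le\sqrt K\sup_J|f-v|$ at each of the $K$ chosen points. By (2.3) and Lemma 2.1, we can fix $C_0$ so that

$$\sup_J|v_J-f|\le C_0\,\omega(2^{-m})/6 .$$

Since $\omega$ is monotone, $M(x)\ge m$ implies that both $R_1(x)$ and $\rho_1(x)$ are at most $C_0\omega(2^{-m})/6$.

Choose $m$ with $t/2<2^{-m}\le t$. This level is in the allowed range because $t\ge n^{-1/d}$. A given cell of $\mathcal Q_m$ fails to be filled with probability at most $K\exp(-\mu N2^{-(m+k_0)d})$. Applying this to both copies gives, for a suitable $c_0$,

$$q(\gamma)\le2K\exp(-2c_0\mu nt^d)\qquad\text{whenever }\gamma>C_0\omega(t). \tag{3.1}$$

Put $u=\mu nt^d\ge1$ and $t_i=\min\{2^it,1\}$. If $t_i<1$, then (3.1) shows that the scales in $(C_0\omega(t_i),C_0\omega(t_{i+1})]$ contribute at most

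$$4K\big(C_02^{r(i+1)}\omega(t)\big)^p\exp(-2c_0u2^{id}).$$

As $2u2^{id}\ge u+2^{id}$, these terms sum to at most $Ce^{-c_0u}\omega(t)^p$. The scales above $C_0\omega(1)$ contribute at most $4Ke^{-2c_0\mu n}\le4Ke^{-c_0u}e^{-c_0\mu n}$.

(b) Say that copy $i$ *fails* at $x$ if $R_i(x)>2\rho_i(x)$. If at least one copy does not fail, then $f(x)\in H(x)$, and we put $V(x)=0$. Otherwise let $V(x)$ be the $\gamma\in\Gamma$ with

$$\gamma\le\min\{R_1(x),R_2(x)\}<2\gamma .$$

Both $\tilde f_i(x)$ belong to $H(x)$, so the two pointwise assertions hold.

For the probability bound we use exchangeability, as in conformal prediction [20]. Condition on the first block, which fixes $R_1$ and $M$. Consider the $N+1$ points consisting of $X$ and the second block.

Suppose that copy 1 fails at $X$ and $R_1(X)\in[\gamma,2\gamma)$. Then $\rho_1(X)<\gamma$. Hence, among those of the $N+1$ points whose residual lies in $[\gamma,2\gamma)$, the point $X$ has strictly the largest value of $M$. At most one index can have this property, so the event has probability at most $1/(N+1)$.

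Given $X$, the event $R_2(X)\ge\gamma$ is independent of the first two blocks and has probability at most $q(\gamma)$. Adding the case in which the two copies exchange roles proves the bound. □

### 3.2 Medians of Three Fits

Say that $g$ *misses* $x$ at scale $\gamma$ if $|g(x)-f(x)|\ge\gamma$. Put

$$\tau(\gamma)=\inf_{g\in\mathcal G}P_X\{|g-f|\ge\gamma\}.$$

On each of the last three blocks, choose by the same rule a member of $\mathcal G$ that misses the fewest points of that block at scale $\gamma$. Let $\bar g_\gamma$ be the pointwise median of these three functions.

The next proof follows the argument of [2], which was carried over to interpolants in [10]. We allow $\tau(\gamma)>0$ by using an offset symmetrization, as in Liang et al. [15].

**Lemma 3.2** *For every $\gamma\in\Gamma$, we have $P[\,|\bar g_\gamma(X)-f(X)|\ge\gamma\,]\le36\tau(\gamma)+198h/N$.*

**Proof:** Write $\tau=\tau(\gamma)$. The sets missed by members of $\mathcal G$ form a family $\mathcal B$ of VC dimension at most $h$. Let $\hat B$ be the set missed by the fit on one block, and let $P_N$ be the empirical measure of that block. Then $EP_N(\hat B)\le\tau$.

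Put $a(x)=P[x\in\hat B]$. For $0<u<1$, let $S=\{x:a(x)>u\}$ and $\nu=\nu(u)=P_X(S)$.

Take an independent copy of the block. For $B\in\mathcal B$, let $b_i$ and $b_i'$ indicate membership in $B\cap S$ of the $i$th point of the block and of its copy. We have $b_i'-3b_i=2(b_i'-b_i)-(b_i'+b_i)$. Symmetrization with independent uniform signs $\varepsilon_i$ therefore gives

$$N\,E\sup_B\big[P_X(B\cap S)-3P_N(B\cap S)\big]\le2E\sup_B\sum_i(2\varepsilon_i-1)b_i .$$

Since $e^{-1/2}\cosh1<1$, each fixed vector $(b_i)$ satisfies $E\exp\big(\frac12\sum_i(2\varepsilon_i-1)b_i\big)\le1$. Given the block, the expected supremum on the right is thus at most twice the logarithm of the number of such vectors.

If $j$ points fall in $S$, Sauer's lemma bounds that number by $(e+ej/h)^h$. Jensen's inequality now yields

$$u\nu\le EP_X(\hat B\cap S)\le3\tau+\frac{4h}N\ln\Big(e+\frac{eN\nu}h\Big).$$

For $y\ge0$ we have $\ln(e+ey)\le\ln(8e/u)+uy/8$. Consequently

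$$u\,\nu(u)\le6\tau+\frac{8h}N\ln\frac{8e}u,\qquad\text{and so}\qquad \int a^2\,dP_X=\int_0^12u\,\nu(u)\,du\le12\tau+\frac{66h}N .$$

The median misses $x$ only if at least two of the three independent fits do. This has probability at most $3a(x)^2$. □

### 3.3 The Combined Estimator

We select a point of $H(x)$ by the rule of intersecting intervals of Lepskii [14] and Goldenshluger and Nemirovski [8]. The rule is started at the local scale $w(x)$, so that a fit at scale $\gamma$ can do harm only where $w(x)\ge\gamma$.

If $w(x)=0$, let $\hat f_n(x)$ be the only point of $H(x)$. Otherwise intersect successively the intervals

$$[\bar g_\gamma(x)-\gamma,\ \bar g_\gamma(x)+\gamma],\qquad\gamma\in\Gamma,\ \gamma\le w(x),$$

in decreasing order of $\gamma$. Let $z(x)$ be the left endpoint of the last nonempty intersection, or the unique common point if the intersection never becomes empty. Define $\hat f_n(x)$ to be the point of $H(x)$ nearest to $z(x)$.

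The estimator uses only the sample, the family $\mathcal G$ and the integer $r$.

**Lemma 3.3** *There is a random function $T:Q\to\Gamma\cup\{0\}$ such that $T\le Z$, $|\hat f_n-f|\le6T$, and*

$$P[T(X)=\gamma]\le C\,q(\gamma)\big(\tau(\gamma)+\min\{h/n,1\}\big),\qquad\gamma\in\Gamma. \tag{3.2}$$

**Proof:** Let $U(x)$ be the largest $\gamma\le w(x)$ for which $\bar g_\gamma$ misses $x$ at scale $\gamma$. Put $U(x)=0$ if there is none. Write $\Delta(x)=\operatorname{dist}(f(x),H(x))$. We claim that

$$|\hat f_n-f|\le4U+\Delta .$$

If $w=0$ or $w<2U$, this follows from $|\hat f_n-f|\le w+\Delta$.

If $0<2U\le w$, then all the intervals down to scale $2U$ contain $f(x)$. Hence the interval of scale $2U$ also contains $z(x)$, and $|z-f|\le4U$. If $U=0<w$, then $z=f$. In these two cases the claim follows because projection onto $H(x)$ does not increase distances.

Put $T=\max\{U,V\}$, with $V$ from Lemma 3.1. Then $|\hat f_n-f|\le6T$. Also $T\le Z$, since $U\le w\le Z$.

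For each $x$, the variables $w(x)$ and $\bar g_\gamma(x)$ are independent. Thus

$$P[U(X)=\gamma]\le\int P[w(x)\ge\gamma]\;P[\,|\bar g_\gamma(x)-f(x)|\ge\gamma\,]\,dP_X(x)\le q(\gamma)\Big(36\tau(\gamma)+\frac{198h}N\Big).$$

Together with Lemma 3.1(b), this proves (3.2) for $h\le n$. For $h>n$, it follows from $T\le Z$. □

**Theorem 3.1** *Assume (2.1), and let $\mathcal G$ have capacity at most $h$. For every continuous $f:Q\to[0,1]$ and every $1\le p<\infty$,*

$$E\,I_p(\hat f_n)\le C\inf_{g\in\mathcal G}\int\min\{|g-f|,\Omega\}^p\,dP_X\;+\;C\min\Big\{\frac hn,1\Big\}\,\Omega^p,$$

*where*

$$\Omega=\omega_r\big(f;(\mu n)^{-1/d}\big)+e^{-c\mu n}.$$

*In particular, if $f\in\mathcal H^s$, then*

$$E\,I_1(\hat f_n)\le C\inf_{g\in\mathcal G}I_1(g)+C\,\frac hn\,(\mu n)^{-s/d}.$$

**Proof:** Take $t=(\mu n)^{-1/d}$ and $c=c_0/p$. Sum a geometric series over $\gamma\le C_0\omega(t)$, and apply Lemma 3.1(a) to the remaining scales. This gives

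$$\sum_\gamma\gamma^pq(\gamma)\le C\Omega^p .$$

For each $g\in\mathcal G$, it follows that

$$\sum_\gamma\gamma^pq(\gamma)\tau(\gamma)\le\int\sum_{\gamma\le|g-f|}\gamma^pq(\gamma)\,dP_X\le\int\min\{2|g-f|^p,\ C\Omega^p\}\,dP_X .$$

Now use $EI_p(\hat f_n)\le6^p\sum_\gamma\gamma^pP[T(X)=\gamma]$ and (3.2). The last assertion follows from $e^{-c\mu n}\le C(\mu n)^{-s/d}$. □

By Markov's inequality, $I_p(\hat f_n)$ is at most $1/\delta$ times the stated bound with probability at least $1-\delta$. The bound is always $O(\Omega^p)$. Thus a badly chosen family costs only a constant factor relative to the rate from smoothness alone.

### 3.4 Estimation in the Sup Norm

Inequality (3.2) says that large errors occupy very little volume. One local averaging step therefore removes them.

**Theorem 3.2** *There is $C_1=C_1(d,r)$ with the following property. Under the hypotheses of Theorem 3.1, let $0<\delta<1$ and put*

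$$h'=\min\{h,\mu n\},\qquad L=\ln(eh'/\delta).$$

*Suppose that $\mu n\ge C_1L$, and let $m$ be the largest integer with $\mu n2^{-md}\ge C_1L$. Then, with probability at least $1-\delta$,*

$$I_\infty(P_m\hat f_n)\le C\Big[\inf_{g\in\mathcal G}I_\infty(g)+\omega_r\Big(f;\Big(\frac L{\mu n}\Big)^{1/d}\Big)+e^{-c\mu n}\Big].$$

**Proof:** Take $C_1=\max\{1,1/c_0\}$. Put $t=2^{-m}$ and $u=\mu nt^d$, so that $C_1L\le u<2^dC_1L$. Let

$$\gamma_0=\max\Big\{\inf_{g\in\mathcal G}I_\infty(g),\ C_0\omega(t)\Big\},\qquad Y=t^{-d}\int T\,1_{\{T>\gamma_0\}}\,d\lambda .$$

For $\gamma>\gamma_0$ we have $\tau(\gamma)=0$. Hence (3.2) and $\lambda\le P_X/\mu$ give $E\lambda\{T=\gamma\}\le Cq(\gamma)h/(\mu n)$. The pointwise bound $T\le Z$ also gives $E\lambda\{T=\gamma\}\le q(\gamma)$.

Combining these two estimates with Lemma 3.1(a), we obtain

$$EY\le\frac{Ch'}u\sum_{\gamma>\gamma_0}\gamma\,q(\gamma)\le Ch'e^{-c_0u}\big(\omega(t)+e^{-c_0\mu n}\big)\le C\delta\big(\omega(t)+e^{-c_0\mu n}\big).$$

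Thus $Y\le C(\omega(t)+e^{-c_0\mu n})$ with probability at least $1-\delta$.

Simultaneously for all $J\in\mathcal Q_m$, we have

$$t^{-d}\int_J|\hat f_n-f|\,d\lambda\le6\gamma_0+6Y.$$

The theorem follows from (2.4) and $\omega(t)\le C\omega((L/(\mu n))^{1/d})$. □

The choice of $m$ uses $\mu,h$ and $\delta$, but not the modulus of $f$.

### 3.5 Lower Bounds

The rates of Theorems 3.1 and 3.2 are sharp for every majorant, apart from the exponentially small term. The proof is the usual one with independent bumps, with the number of bumps limited by (2.2).

**Theorem 3.3** *Let $\varphi$ be a majorant, let $0<\mu\le1$, and let $h$ be an integer with $3\le h\le\mu n$. There is a distribution with a smooth density at least $\mu$ for which the following hold.*

*(i) There is a family $\mathcal G\subset\mathcal H^\varphi$ of capacity at most $h$ such that every estimator $\hat g$ satisfies*

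$$\max_{f\in\mathcal G}E\,I_p(\hat g)\ge c\,\frac hn\,\varphi\big((\mu n)^{-1/d}\big)^p,\qquad1\le p<\infty .$$

*(ii) If $0<\delta\le1/8$ and $L=\ln(eh/\delta)\le\mu n$, there is such a family for which every estimator satisfies*

$$\max_{f\in\mathcal G}P\Big[I_\infty(\hat g)\ge c\,\varphi\big((L/(\mu n))^{1/d}\big)\Big]>\delta .$$

**Proof:** Use the density $\mu+(1-\mu)\zeta$, where $\zeta$ is a fixed smooth probability density vanishing on $[0,1/2]^d$. Let

$$b(x)=\prod_{i=1}^d\big(4x_i(1-x_i)\big)^{r+1}\ \text{ on }Q,\qquad b=0\ \text{ elsewhere}. \tag{3.3}$$

Given $a\ge1$, divide $[0,1/2]^d$ into cubes of side $\ell=1/(2\lceil a^{1/d}\rceil)$. There are at least $a$ cubes, and $\ell\ge a^{-1/d}/4$. Each cube has mass $\pi_0=\mu\ell^d\le\mu/(2a)$.

Choose $k$ of the cubes, and let $b_1,\dots,b_k$ be the copies of $b$ rescaled to them. Put

$$\mathcal G=\Big\{c\,\varphi(\ell)\sum_{j=1}^k\xi_jb_j:\ \xi\in\{0,1\}^k\Big\}.$$

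Each member has modulus at most $Cc\,\varphi(\ell)\min\{1,(t/\ell)^r\}$. For small $c$ this is at most $\varphi(t)$, so $\mathcal G\subset\mathcal H^\varphi$. Draw $\xi$ uniformly. If cube $j$ contains no sample point, then $\xi_j$ remains uniform given the data.

(i) Take $a=\mu n$ and $k=\lfloor(h-1)/2\rfloor\ge h/4$. By (2.2), the capacity is at most $h$. We have $4^{-d}/n\le\pi_0\le1/(2n)$, so each cube is empty with probability at least $1/2$.

The inequality $\frac12(|z|^p+|z-y|^p)\ge|y/2|^p$ shows that each chosen empty cube contributes at least $c\,\varphi(\ell)^p\pi_0$ to the conditional expected cost. Sum over the $k$ cubes, and use $\varphi(\ell)\ge4^{-r}\varphi((\mu n)^{-1/d})$.

(ii) Put $\Lambda=\ln\max\{h,1/\delta\}$, so that $\Lambda\le L\le3\Lambda$. Take $a=2\mu n/\Lambda$. Then $\pi_0\le\min\{1/2,\Lambda/(4n)\}$, and each cube is empty with probability at least $e^{-2n\pi_0}\ge e^{-\Lambda/2}$.

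If some chosen cube is empty, the error at the center of the first such cube is at least half the bump height with conditional probability at least $1/2$. This height has the required order. It remains to show that some chosen cube is empty with probability greater than $2\delta$.

If $h\le1/\delta$, take $k=1$. The probability is at least $\sqrt\delta>2\delta$.

Otherwise $h\ge9$, and we take $k=\lceil\sqrt h\,\rceil$. Then $2k+1\le h$ and $k\le2h/\ln h\le a$. The number of empty chosen cubes has mean $y\ge1$. Its second moment is at most $y+y^2$, because $(1-2\pi_0)^n\le(1-\pi_0)^{2n}$. It is therefore positive with probability at least $y/(1+y)\ge1/2>2\delta$. □

Some condition on $P_X$ is necessary for the product. Take a family consisting of zero and one fixed bump. Put mass $1/(2n)$ at the center of the bump and the remaining mass outside its support. Then every estimator has worst-case mean error at least $c/n$.

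### 3.6 Linear Estimators

Call an estimator *linear* if

$$\hat g(x)=W_0(x)+\sum_{i=1}^nW_i(x)f(X_i).$$

The weights may depend on $X_1,\dots,X_n$, on $P_X$ and on $\mathcal G$, but not on the observed values. Nearest neighbor rules, local averages and Nadaraya–Watson estimators have this form.

The next proof uses orthogonality, in the spirit of Barron's lower bound for fixed bases [4]. The additional task is to fit many orthogonal fluctuations into a smooth family of bounded capacity.

**Theorem 3.4** *Let $0<s\le r$ and $P_X=\lambda$. There is $h_0=h_0(d,s)$ such that for every $n$ there is a family $\mathcal G_n\subset\mathcal H^s$ of capacity at most $h_0$ on which every linear estimator satisfies*

$$\sup_{f\in\mathcal G_n}E\,I_1(\hat g)\ge c\,n^{-s/d}.$$

On the same family, Theorem 3.1 gives $O(n^{-1-s/d})$.

**Proof:** *Construction.* Choose distinct vectors $\alpha_j\in\mathbb Z^{D'}$, $j\in\mathbb Z$, with $D'=D'(s)$, $\alpha_0=0$ and

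$$|\alpha_i-\alpha_j|_\infty\le C|i-j|^{\min\{s,1\}}.$$

For $s\ge1$, take $\alpha_j=j$. For $s<1$, Assouad's embedding theorem [3] provides $F:\mathbb R\to\mathbb R^{D'}$ with

$$|x-y|^s\le|F(x)-F(y)|_\infty\le C|x-y|^s,$$

and we round the coordinates of $F(j)-F(0)$ down.

Let $\chi:\mathbb R\to\mathbb R^{D'}$ equal $\alpha_j$ on $[j+\frac14,j+\frac34]$, and let it pass from $\alpha_j$ to $\alpha_{j+1}$ along a fixed smooth profile. Put $\ell=1/\lceil(2n)^{1/d}\rceil$, $D=2+dD'$, and

$$\Phi(x)=\big(1,1,\chi(x_1/\ell),\dots,\chi(x_d/\ell)\big)\in\mathbb R^D .$$

Divide $Q$ into cubes $J$ of side $\ell$. On the concentric cube of side $\ell/2$ in $J$, the map $\Phi$ has a constant integer value $a_J$. These values are distinct.

Let $\kappa$ be one half of the sum of the copies of (3.3) rescaled to these concentric cubes. Writing $\langle u\rangle=u-\lfloor u\rfloor$, define

$$f_\theta(x)=\tfrac12+A\big(\theta\cdot\Phi(x)-\kappa(x)\langle\theta\cdot\Phi(x)\rangle\big),\qquad\theta\in[0,1]^D,\quad A=c\,\ell^s .$$

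Let $\mathcal G_n$ consist of these functions.

*Smoothness.* The derivatives of $\chi$ of orders $1$ to $r$ are bounded. Hence each coordinate of $\Phi$ has modulus at most $C(t/\ell)^r\le C(t/\ell)^s$ for $t\le\ell$.

For $t\ge\ell$ and $s\le1$, the bound $C(t/\ell)^s$ follows from the choice of the $\alpha_j$. For $t\ge\ell$ and $s>1$, it holds because $r\ge2$ and $\chi(z)-z$ is bounded.

The term $\kappa\langle\theta\cdot\Phi\rangle$ is a sum of disjoint bumps with constant coefficients in $[0,1]$, so it obeys the same bound. Finally, $|\Phi|_\infty\le C\ell^{-s}$. Thus $\mathcal G_n\subset\mathcal H^s$ for small $c$.

*Capacity.* For $0\le\kappa\le1/2$ and real $u,v$,

$$u-\kappa\langle u\rangle\ge v\iff u\ge\lfloor v\rfloor+1\ \text{ or }\ (1-\kappa)u+\kappa\lfloor v\rfloor\ge v .$$

This is checked by considering whether $\lfloor u\rfloor$ is below, equal to or above $\lfloor v\rfloor$. The equivalence also holds with the first and last inequalities strict.

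Fix $(x,y)$, and put $y'=(y-\frac12)/A$ and $\beta'=\beta/A$. The condition $|y-f_\theta(x)|\ge\beta$ is decided by two such comparisons, with $u=\theta\cdot\Phi(x)$ and $v=y'\pm\beta'$. Here $\lfloor v\rfloor-\lfloor y'\rfloor-\lfloor\pm\beta'\rfloor$ is $0$ or $1$. Which value occurs is decided by one linear inequality in $\beta'$ and $\lfloor\pm\beta'\rfloor$.

The condition is therefore determined by the signs of at most ten affine functions of

$$(\theta,\beta',\lfloor\beta'\rfloor,\lfloor-\beta'\rfloor)\in\mathbb R^{D+3}.$$

An arrangement of $10j$ hyperplanes in $\mathbb R^{D+3}$ has $O(j^{D+3})$ faces. So $j$ points cannot be shattered once $j$ exceeds a constant depending only on $D$.

*Risk.* Draw $\theta$ uniformly, and let $e_J(\theta)=\exp(-2\pi\mathrm i\,a_J\cdot\theta)$. The first two coordinates of $a_J$ equal $1$, so $e_J$ integrates to zero against every affine function of $\theta$.

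The Fourier frequencies of $\langle a_{J'}\cdot\theta\rangle$ are the integer multiples of $a_{J'}$. Such a multiple equals $a_J$ only if the multiplier is $1$ and $J'=J$. Consequently

$$\big|E_\theta\,e_J(\theta)f_\theta(x)\big|=\frac{A\kappa(x)}{2\pi}\,1_J(x).$$

If $J$ contains no sample point, linearity gives $E_\theta\,e_J(\theta)\hat g(x)=0$. For $x\in J$ it follows that

$$E_\theta|\hat g(x)-f_\theta(x)|\ge A\kappa(x)/(2\pi).$$

Each $J$ is empty with probability at least $1-n\ell^d\ge1/2$. The average risk is thus at least $\frac A{4\pi}\int\kappa\,d\lambda\ge cn^{-s/d}$. □

### 3.7 Computing the Estimator

For fixed $d$ and $r$, there are $O(n)$ cells at the levels used in Section 3.1. An upward and a downward pass through the dyadic tree compute all the $v_J$ and $M$. Moreover, $\rho_1(x)$ depends only on $M(x)$. With unit-cost arithmetic and rounding, $H(x)$ is therefore available in constant time after $O(n)$ preprocessing.

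Fitting a member of $\mathcal G$ may be computationally hard, but the number and size of the fits can be limited in two ways.

First, one may use only the scales $\gamma\ge\epsilon$, for a chosen $\epsilon\in\Gamma$, and return any point of $H(x)$ when $w(x)<\epsilon$. The proof of Lemma 3.3, applied at scale $\max\{2U,\epsilon\}$, shows that this adds at most $2\epsilon$ to the pointwise error bound. Only $O(\log(2/\epsilon))$ fits are then needed.

Second, the last three blocks may have any size $N'\le N$. The same proofs give Theorem 3.1 with $h/N'$ in place of $h/n$ and with $\Omega$ unchanged. Thus, for $f\in\mathcal G$ and $h/N\le\eta\le1$, fits on $O(h/\eta)$ points suffice for a mean absolute error $O(\eta\Omega)$, however large $n$ is.

## 4 Comparison with Neural Networks

Let $\mathcal F_W$ be the family considered in [17]: networks with one hidden layer of $l$ logistic units, a linear output and weights bounded by $W$. By Karpinski and Macintyre [11], its capacity $h$ is bounded by a polynomial in $l$ and $d$. The same holds for deeper logistic networks with unrestricted weights.

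**Theorem 4.1** *Let $\mathcal G=\mathcal F_W$, $f\in\mathcal H^s$, $P_X\ge\mu\lambda$ and $0<\epsilon,\delta<1$. Then*

$$E\,I_1(\hat f_n)\le C\inf_{g\in\mathcal F_W}I_1(g)+\epsilon$$

*for every $n\ge C\max\{\mu^{-1},\ \mu^{-s/(d+s)}(h/\epsilon)^{d/(d+s)}\}$. With $m$ as in Theorem 3.2,*

$$P\Big[I_\infty(P_m\hat f_n)>C\inf_{g\in\mathcal F_W}I_\infty(g)+\epsilon\Big]\le\delta$$

*for every $n\ge C\mu^{-1}\epsilon^{-d/s}\ln(eh/\delta)$.*

**Proof:** In Theorems 3.1 and 3.2, use $\omega(t)\le t^s$ and $e^{-c\mu n}\le C(\mu n)^{-s/d}$, and solve for $n$. □

Unlike the comparison in [17], this one has a constant factor in front of the error of the best network. We do not claim that the sample sizes are optimal for the particular family $\mathcal F_W$. With a second hidden layer and unrestricted weights, however, the exponent is exact.

**Theorem 4.2** *Let $\mathcal N_l$ be the family of logistic networks with two hidden layers, at most $l$ hidden units, a linear output and unrestricted weights. Let $\overline{\mathcal N_l}$ be its uniform closure on $Q$, and let $P_X=\lambda$. There is $l_0=l_0(d,r)$ such that, for $n\ge l\ge l_0$ and $0<s\le r$,*

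$$c\,l\,n^{-1-s/d}\le\inf_{\hat g}\ \sup_{f\in\mathcal H^s\cap\overline{\mathcal N_l}}E\,I_1(\hat g)\le C\,l^{C}n^{-1-s/d}.$$

**Proof:** The upper bound is Theorem 3.1 with $\mathcal G=\mathcal N_l$, since the infimum over $\mathcal G$ vanishes.

For the lower bound, consider one rescaled bump (3.3). It has the form $v(x)\prod_i1_{[y_i,y_i']}(x_i)$, where the polynomial $v$ vanishes on all the hyperplanes $x_i=y_i$ and $x_i=y_i'$. Let $\sigma$ be the logistic function. The bump is then the uniform limit on $Q$, as $a\to\infty$, of

$$v(x)\prod_i\big[\sigma(a(x_i-y_i))-\sigma(a(x_i-y_i'))\big].$$

Also, $x_i$ is the uniform limit of $(\sigma(\eta x_i)-\sigma(0))/(\eta\sigma'(0))$ as $\eta\to0$. Hence the bump is a uniform limit of polynomials of bounded degree in the outputs of $3d$ first-layer units.

A polynomial of bounded degree in a bounded number of variables is a locally uniform limit of linear combinations of a bounded number of logistic units (see Pinkus [16]). Indeed, it is a combination of powers of linear forms. Each power $z^j$ is, up to a constant, a limit of $j$th difference quotients of $\sigma(az+t)$ in $a$ at $a=0$, where $t$ is chosen with $\sigma^{(j)}(t)\ne0$.

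Thus each bump lies in $\overline{\mathcal N_{l_0}}$ for some $l_0=l_0(d,r)\ge7$. Every linear combination of $k=\lfloor l/l_0\rfloor$ bumps lies in $\overline{\mathcal N_l}$. Now apply the construction of Theorem 3.3(i), with $\mu=1$ and $h=2k+1\le n$. □

## 5 Conclusions

For noise-free samples from a distribution that dominates a multiple of Lebesgue measure, we have determined what is gained by assuming smoothness and finite capacity together:

- the worst-case mean error is the product of the two separate rates for $3\le h\le\mu n$, and it is attained without knowing the modulus of smoothness;
- a target outside the family costs at most a constant times its distance from the family;
- in the sup norm, $\log n$ is replaced by $\log(h/\delta)$, which is optimal in the range of Theorems 3.2 and 3.3; and
- estimators linear in the observed values cannot in general obtain the gain in mean error.

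Our constants grow rapidly with $d$, and we have obtained the optimal dependence on $\delta$ only in the sup norm. The dependence on $\delta$ for $I_p$, and the exact rate for networks with one hidden layer and bounded weights, are not settled here.
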